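\documentclass[10pt, twocolumn, a4paper]{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage[top=2cm, bottom=2cm, left=1.5cm, right=1.5cm]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\bfseries}{\thesection}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\thesubsection}{0.5em}{}
\usepackage[font=small,labelfont=bf,labelsep=space]{caption}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A Short Proof of the Inapproximability of a Pair of Forms\\Defining a Partial Boolean Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\twocolumn[
\begin{@twocolumnfalse}
\maketitle
\begin{abstract}
Given disjoint sets $A, B \subseteq \{0,1\}^J$, we consider the task of finding two forms of least total complexity, one accepting $A$ and one accepting $B$, such that no input is accepted by both.
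Stein and Andres proved that, unless $\textsc{p=np}$, this task cannot be approximated within $o(\ln(|A|+|B|-1))$ for binary decision trees, ordered binary decision diagrams or disjunctive normal forms.
Their proof treats the last of these separately and imports two earlier reductions for the others.
We derive the whole theorem from the hardness of \textsc{min-set-cover} by one elementary lemma: the variables by which the second form accepts the zero vector are a cover.
A short supplement sharpens the bound to $(1-\epsilon)\ln(|A|+|B|-1)$.
\end{abstract}
\vspace{5ex}
\end{@twocolumnfalse}
]

\section{Introduction}

A classifier that may pass a case on to a person has three answers: yes, no and undecided.
Such a classifier can be written as two Boolean functions, one that says yes and one that says no, which never hold at the same input.
Since the two need not be complementary, one might hope that a small pair fitting given data is easier to find than a small total classifier.

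\citet{stein-2021} call the search for a smallest pair \textsc{partial-separation}.
Their main result (their Theorems~6--8) is that it has no approximation of sublogarithmic ratio unless $\textsc{p=np}$.
The result comprises five cases: binary decision trees measured by nodes or depth, ordered binary decision diagrams (OBDDs) measured by interior nodes, and disjunctive normal forms (DNFs) measured by length or depth.

Their proof, the only one we know of, uses seven lemmas along two routes.
For trees and OBDDs, it passes by negation to the problem of finding a single form, and then invokes reductions of \textsc{min-set-cover} by \citet{hancock-1996} and \citet{hirata-1996}.
For DNFs, which cannot be negated efficiently, it extracts a cover from each of the two forms and compares approximation ratios separately for length and for depth.

We show that one route suffices.
A bound of the form $o(\ln N)$ is unaffected by constant factors, so we can afford to ignore the structure of the first form altogether.
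Of the second form, we need only the one term or path that accepts the zero vector, and here DNFs, trees and OBDDs behave alike.
This removes the negation of forms, the intermediate problem, both imported reductions, the second cover and the lemmas on ratios.

The complete proof consists of Lemma~\ref{lemma:main} and Theorem~\ref{theorem:main}.
Its only external input is the hardness of \textsc{min-set-cover}, on which the original proof also rests.
Sections~\ref{section:exact} and~\ref{section:negatable} are not needed for it.
They sharpen the bound and recover the two exact reductions of \citet{stein-2021}.

\section{Related Work}

The encoding of a set system as labeled data is due to \citet{haussler-1988}.
For a single form consistent with labeled data, \textsc{min-set-cover} is reduced to the minimization of decision trees by \citet{hancock-1996} and to that of OBDDs by \citet{hirata-1996}.
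The construction for trees is developed further by \citet{alekhnovich-2008} and \citet{koch-2023}.

Reading a cover off the branch on which every answer is zero is a standard step in such reductions; see \citet{price-2023} for a recent use in active learning.
Behind it is the familiar fact that a path or a term certifies the value of a function \citep{buhrman-2002}.
We claim neither this step nor the encoding as new.

For pairs of forms, the closest work is \citet{stein-2021}.
In the case of DNFs, part~1 of our Lemma~\ref{lemma:main} is the construction in their Lemma~4, and part~2 is one of the two extractions in their Lemma~5.
We prove both here.
Our contribution is the observation that this fragment, applied to paths as well as to terms, already gives the entire theorem.

The hardness of \textsc{min-set-cover} that we use is due to \citet{dinur-2014}, who build on \citet{feige-1998} and \citet{moshkovitz-2015}.

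\section{Problem Statement}

\emph{Labeled data} consists of a finite set $J \neq \emptyset$ of variables and two disjoint, non-empty, explicitly listed sets $A, B \subseteq \{0,1\}^J$.
Throughout, we write
\[
N = |A| + |B| - 1 \enspace .
\]
A \emph{form} $\theta$ defines a function $f_\theta \colon \{0,1\}^J \to \{0,1\}$ and has a \emph{cost} $R(\theta) \in \mathbb{N}_0$, where $R$ is called the \emph{regularizer}.
The form \emph{accepts} $x$ if $f_\theta(x) = 1$ and \emph{rejects} $x$ otherwise.

\begin{definition}[\citet{stein-2021}]
Fix a family of forms and a regularizer.
A pair $(\theta, \theta')$ of forms is \emph{feasible} for labeled data $(J,A,B)$ iff $\theta$ accepts all of $A$, $\theta'$ accepts all of $B$, and no $x \in \{0,1\}^J$ is accepted by both.
The problem \textsc{partial-separation} asks for a feasible pair of least cost $R(\theta) + R(\theta')$.
\end{definition}

An \emph{$\alpha(N)$-approximation algorithm} runs in polynomial time and returns a feasible solution whose cost is at most $\alpha(N)$ times the least cost.
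The problem \textsc{partial-separability} asks whether the least cost is at most a given bound.

\section{Preliminaries}

\subsection{Set Cover Problem}

\begin{definition}
A \emph{set system} $(U, \Sigma)$ consists of a finite set $U \neq \emptyset$ and a collection $\Sigma \subseteq 2^U$ with union $U$.
A \emph{cover} is a subcollection $C \subseteq \Sigma$ with union $U$.
We write $k$ for the least size of a cover, so $k \geq 1$.
The problem \textsc{min-set-cover} asks for a cover of size $k$, and \textsc{set-cover} asks whether $k \leq m$ for a given $m$.
\end{definition}

\begin{theorem}[\citet{dinur-2014}, Corollary~1.5]
\label{theorem:set-cover}
Let $0 < \epsilon < 1$.
If a polynomial-time algorithm finds, for every set system, a cover of size at most $k \cdot \max\{1, (1-\epsilon) \ln |U|\}$, then $\textsc{p=np}$.
\end{theorem}

\subsection{Forms}

\begin{definition}
A \emph{DNF} is a disjunction of \emph{terms}, each a conjunction of literals $x_j$ or $\neg x_j$.
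Its \emph{length} is the total number of literals in all terms.
Its \emph{depth} is the largest number of literals in one term.
\end{definition}

\begin{definition}
A \emph{diagram} is a rooted, directed, acyclic graph in which every sink is labeled $0$ or $1$, and every interior node is labeled by a variable and has two outgoing edges, marked $0$ and $1$.
The \emph{path of $x$} starts at the root and leaves each node labeled $j$ by the edge marked $x_j$.
The value of the diagram at $x$ is the label of the sink reached.

A \emph{binary decision tree} is a diagram whose graph is a tree.
Its \emph{depth} is the largest number of edges on a path from the root.
An \emph{OBDD} is a diagram in which the variables strictly increase along every path, with respect to one linear order of $J$.
\end{definition}

Our proofs hold whether the order of an OBDD is prescribed or free, and whether or not the two OBDDs of a pair must share it.
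By \emph{the five cases} we mean the rows of Table~\ref{table:cases}.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}llccc@{}}
\toprule
Forms & Regularizer & \textsc{or} & \textsc{nor} & Sum $c(t)$ \\
\midrule
Trees & nodes & $2t+1$ & $2t+1$ & $4t+2$ \\
Trees & depth & $t$ & $t$ & $2t$ \\
OBDDs & interior nodes & $t$ & $t$ & $2t$ \\
DNFs & length & $t$ & $t$ & $2t$ \\
DNFs & depth & $1$ & $t$ & $t+1$ \\
\bottomrule
\end{tabular}
\caption{The five cases, with the costs of the forms built in Lemma~\ref{lemma:main} for the disjunction of $t \geq 1$ variables and for its complement. In every row, $c(t) \leq 6t$.}
\label{table:cases}
\end{table}

\section{Hardness}

In this section, we translate covers into feasible pairs and back, for all five cases at once.

\begin{definition}[\citet{haussler-1988}]
The \emph{Haussler data} of a set system $(U,\Sigma)$ is
\[
J = \Sigma, \qquad A = \{x^u \mid u \in U\}, \qquad B = \{\mathbf{0}\} \enspace ,
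\]
where $\mathbf{0}$ is the zero vector, and $x^u_\sigma = 1$ iff $u \in \sigma$.
\end{definition}

Thus, a collection $C \subseteq \Sigma$ leaves $u$ uncovered iff $x^u$ agrees with $\mathbf{0}$ on $C$.
In particular, $\mathbf{0} \notin A$.
As elements with the same vector lie in the same sets, one set per vector in $A$ suffices for a cover.
Hence,
\begin{equation}
k \leq N = |A| \leq |U| \enspace .
\label{eq:sizes}
\end{equation}

\begin{lemma}
\label{lemma:main}
In each of the five cases, and for the Haussler data of any set system, one can compute in polynomial time:
\begin{enumerate}
\item from any cover $C$, a feasible pair of cost $c(|C|) \leq 6|C|$;
\item from any feasible pair $(\theta, \theta')$, a cover $C$ with $|C| \leq R(\theta')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The functions
\[
\bigvee_{\sigma \in C} x_\sigma
\qquad \text{and} \qquad
\bigwedge_{\sigma \in C} \neg x_\sigma
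\]
are complementary.
The first accepts every $x^u$, as $C$ is a cover, and the second accepts $\mathbf{0}$.
Both are DNFs as written.
Each is also computed by a tree that tests the variables of $C$ one after another, in any desired order, and stops at the first $1$.
This tree is an OBDD with $|C|$ interior nodes and $|C|+1$ sinks.
The costs are therefore those in Table~\ref{table:cases}.

(2) The form $\theta'$ accepts $\mathbf{0}$.
Let $C$ be the set of variables in a term of $\theta'$ satisfied by $\mathbf{0}$, or on the path of $\mathbf{0}$ in $\theta'$.
Each regularizer is at least the number of variables in any one term or path, so $|C| \leq R(\theta')$.
If $C$ left some $u$ uncovered, then $x^u$ would agree with $\mathbf{0}$ on $C$, and so would satisfy the same term or follow the same path.
Then $\theta'$ would accept $x^u$, which is impossible because $\theta$ does.
\end{proof}

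\section{Hardness of Approximation}

\subsection{Decision Trees, OBDDs and DNFs}

We now obtain Theorems~6, 7 and~8 of \citet{stein-2021} together.

\begin{theorem}
\label{theorem:main}
Unless $\textsc{p=np}$, \textsc{partial-separation} has no $o(\ln(|A|+|B|-1))$-approximation algorithm in any of the five cases.
\end{theorem}

\begin{proof}
Suppose there is an $\alpha(N)$-approximation algorithm with $\alpha(N) = o(\ln N)$.
Fix $N_0$ such that $6\alpha(N) \leq \frac{1}{2} \ln N$ for all $N \geq N_0$.
Given a set system, form its Haussler data.

If $N < N_0$, then $k < N_0$ by \eqref{eq:sizes}, and we find a least cover in polynomial time by trying all collections of fewer than $N_0$ sets.

Otherwise, run the algorithm and turn its output $(\theta,\theta')$ into a cover $C$ by Lemma~\ref{lemma:main}(2).
The least cost of a pair is at most $6k$ by Lemma~\ref{lemma:main}(1), so
\[
|C| \leq R(\theta) + R(\theta') \leq 6k \, \alpha(N) \leq \tfrac{1}{2} k \ln |U| \enspace .
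\]
Theorem~\ref{theorem:set-cover} with $\epsilon = \frac{1}{2}$ gives $\textsc{p=np}$.
\end{proof}

\subsection{Exact Optimum and Leading Constant}
\label{section:exact}

The proof of the main theorem is complete.
In this supplement, we remove the factor $6$ by inspecting the first form as well.

\begin{lemma}
\label{lemma:exact}
In the setting of Lemma~\ref{lemma:main}, one can compute in polynomial time, from any feasible pair $(\theta,\theta')$, a cover $C$ with $c(|C|) \leq R(\theta) + R(\theta')$.
\end{lemma}

\begin{proof}
The form $\theta$ rejects $\mathbf{0}$.
Take the variables on the path of $\mathbf{0}$ if $\theta$ is a diagram, and all variables occurring in $\theta$ if it is a DNF.
Every input that is zero on these variables is rejected by $\theta$, whereas every $x^u$ is accepted.
So these variables are a cover.

Let $C$ be the smaller of this cover and the one built in Lemma~\ref{lemma:main}(2), and let $t = |C|$.
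For diagrams, both forms contain a path with at least $t$ interior nodes.
For trees, both therefore have at least $2t+1$ nodes.
For DNFs, $\theta$ has at least $t \geq 1$ literals, and $\theta'$ has a term with at least $t$ literals.
In every case, $R(\theta)$ and $R(\theta')$ are at least the respective entries of Table~\ref{table:cases}.
\end{proof}

\begin{theorem}
\label{theorem:exact}
In each of the five cases:
\begin{enumerate}
\item The least cost of a feasible pair for Haussler data is $c(k)$, and \textsc{set-cover} $\leq_p$ \textsc{partial-separability}.
\item Let $0 < \epsilon < 1$. Unless $\textsc{p=np}$, no approximation algorithm for \textsc{partial-separation} has ratio at most $(1-\epsilon)\ln N$ for all sufficiently large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The function $c$ is strictly increasing.
Hence, the least cost is $c(k)$ by Lemmas~\ref{lemma:main}(1) and~\ref{lemma:exact}, and it is at most $c(m)$ iff $k \leq m$.

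(2) Suppose the ratio holds for all $N \geq N_0$, where we may take $N_0 \geq 1/\epsilon$.
Given a set system, try all collections of fewer than $N_0$ sets.
This either finds a least cover or shows that $k \geq N_0$.
In the latter event, $N \geq N_0$ by \eqref{eq:sizes}, and $k+1 \leq (1+\epsilon)k$.
The algorithm and Lemma~\ref{lemma:exact} then give a cover $C$ with $c(|C|) \leq (1-\epsilon)\, c(k) \ln N$.
As $c(t) = at+b$ with $a > 0$ and $0 \leq b \leq a$,
\[
|C| \leq (1-\epsilon)(k+1) \ln N \leq (1-\epsilon^2)\, k \ln |U| \enspace .
\]
Now apply Theorem~\ref{theorem:set-cover} with $\epsilon^2$ in place of $\epsilon$.
\end{proof}

\begin{remark}
For the depth of DNFs, the additive constant in $c$ does affect the ratio, contrary to Lemma~7 of \citet{stein-2021}.
Take $U = \{1,2\}$ and $\Sigma = \{\{1\},\{2\},U\}$.
The pair built from the cover $\{\{1\},\{2\}\}$ has ratio $3/2$, while the cover extracted from it has ratio $2$.
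Their Theorem~8 remains true, by Theorem~\ref{theorem:main}.
\end{remark}

\subsection{Polynomially Negatable Functions}
\label{section:negatable}

\citet{stein-2021} also compare \textsc{partial-separation} with \textsc{separation}, which asks for one form of least cost that \emph{separates} the data, i.e.~accepts all of $A$ and rejects all of $B$.
We have not needed this comparison.
For completeness, we give their argument in condensed form.

\begin{theorem}[\citet{stein-2021}]
Suppose a map $n$ on forms is computable in polynomial time and satisfies $f_{n(\theta)} = 1 - f_\theta$ and $R(n(\theta)) \leq R(\theta)$ for all $\theta$.
Then the least cost in \textsc{partial-separation} is twice that in \textsc{separation}, and any $\alpha(N)$-approximation algorithm for the former yields one for the latter.
\end{theorem}

\begin{proof}
If $\theta$ separates the data, then $(\theta, n(\theta))$ is feasible and costs at most $2R(\theta)$.
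If $(\theta,\theta')$ is feasible, then both $\theta$ and $n(\theta')$ separate the data, and the cheaper of them costs at most half as much as the pair.
Both claims follow.
\end{proof}

For trees and OBDDs, exchanging the two sink labels is such a map $n$.

\section{Conclusion}

The logarithmic inapproximability of \textsc{partial-separation} has the same cause for decision trees, OBDDs and DNFs.
On Haussler data, the term or path by which the second form accepts the zero vector must contain a cover, and every cover gives a pair of proportional cost.
Whether the forms can be negated efficiently plays no role.
The proof uses the requirement that no input be accepted by both forms only at the labeled points, so the bound persists if the two forms may contradict each other everywhere else.

\end{document}
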